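# Minimaxity of the scaled Huberized Lasso up to the phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Known error bounds for the convex loss Lasso depend on the loss through Huber's variance ratio. Optimizing this ratio leads to a Huber loss with a jointly estimated scale, tuned by the contamination level alone. The argument requires $s_0\sqrt{\log(p)/n}\to0$, and we ask how the tuning must change without this condition. For Gaussian designs, it need not change at all. We prove a finite-sample error bound with leading term $\sigma^2D/(nI-D)$, where $I$ is Huber's least Fisher information and $D$ is an effective dimension. For isotropic designs and the best penalty level, no symmetric convex loss and penalty have a smaller worst-case error, even if they are chosen after seeing the data and the true parameter. Finally, in the proportional regime, every convex method attaining the bound must use Huber's score at the scale $\sigma\sqrt{1-D/(nI)}$. Joint estimation finds this scale, whereas using the true scale is strictly worse.

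**MSC 2020 subject classifications:** Primary 62F35; secondary 62J07.

**Keywords and phrases:** Robust Lasso, concomitant scale, minimax error, Gaussian comparison, phase transition.

**Contents:** 1 Introduction. 2 Literature review and motivation. 3 Error bounds with estimated scale. 4 Lower bounds for all convex losses and penalties. 5 Minimaxity of the bounds and relevance of the scale. 6 Discussion. Appendices A–C. References.

## 1. Introduction

A common way to protect the Lasso against gross errors in the response is to use a convex loss and to estimate a scale parameter along with the coefficients. Hannay and Deléamont [11] showed that the error bounds of this estimator differ from the classical ones by Huber's ratio $\mathbb E[\psi^2]/\mathbb E[\psi']^2$. They then chose the loss and the scale equation by solving the minimax problem of [12].

This recommendation comes from a location model, and it is justified only for sparsity $s_0$ well below $\sqrt n$. There is good reason to doubt it beyond that range. When the dimension is comparable to the sample size, the best loss generally depends on the dimension [1], and so does the minimax Huber threshold [7].

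In this paper we show that, for Gaussian designs, the recommendation remains minimax among convex methods for as long as any of them has bounded worst-case error. The ratio acts on the sample size: $n$ contaminated observations are worth $nI$ clean ones. Joint estimation of the scale is what makes this possible. The scale estimate becomes inconsistent, and it does so by exactly the factor that the dimension calls for.

The paper is organized as follows. Section 2 reviews earlier work. Section 3 gives the upper bound, and Section 4 gives a lower bound valid for all convex methods at once. Section 5 combines them and shows that the minimax score is essentially unique. Section 6 discusses limitations. Proofs are in the appendices.

## 2. Literature review and motivation

We work with the linear model
$$Y=X\beta^0+\sigma\epsilon,\qquad X\in\mathbb R^{n\times p}.$$
The $\epsilon_i$ are i.i.d. with law $(1-\delta)\mathcal N(0,1)+\delta H$, where $0<\delta<1$ is fixed. We write $\|\cdot\|$ for the Euclidean norm and $Z$ for a standard normal variable. The Huber loss $\rho_L$ has derivative $\psi_L(x)=\max\{-L,\min\{x,L\}\}$, which acts on vectors coordinatewise.

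Huber's minimax threshold $L=L(\delta)$ solves
$$(1-\delta)\,\mathbb E(|Z|-L)_+=\delta L.\tag{2.1}$$
The minimax value of his ratio is $1/I$, where
$$I=(1-\delta)\mathbb P[|Z|\le L]=(1-\delta)\mathbb E[Z\psi_L(Z)]=(1-\delta)\mathbb E[\psi_L(Z)^2]+\delta L^2.\tag{2.2}$$
The last two equalities follow from integration by parts and (2.1).

### 2.1. Convex loss Lasso

The Huberized Lasso with a concomitant scale appears in [16] and [14]. For bounded fixed designs with compatibility constant $\phi_0$, [11] bounds its squared prediction error by a multiple of $\sigma^2s_0\log(p)/(n\phi_0^2)$ times Huber's ratio. This requires symmetric errors, a moment condition and $s_0\sqrt{\log(p)/n}/\phi_0^2\to0$. For Gaussian designs, [4] and [5] obtain rates at larger sparsity, without sharp constants. Minimax variance with unknown scale in fixed dimension is treated in [15].

### 2.2. Exact errors under Gaussian designs

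Let
$$D_0=\min_{\lambda\ge0}\left\{s_0(1+\lambda^2)+(p-s_0)\,\mathbb E(|Z|-\lambda)_+^2\right\},\qquad 1\le s_0\le p.\tag{2.3}$$
The minimizer $\lambda_{\rm opt}$ depends only on $s_0/p$. We have $D_0=p$ if $s_0=p$, and $D_0\sim2s_0\log(p/s_0)$ if $s_0/p\to0$.

For isotropic designs with $n\asymp p$, two minimax results are closest to ours.

- Without contamination, the best worst-case squared error of the classical Lasso is $\sigma^2D_0/(n-D_0)$ [6]. The square-root Lasso obeys a formula of the same kind [17].
- Without a penalty, the best worst-case squared error within the family of Huber losses is $\sigma^2p/(nI-p)$ [7]. The scale is known there, and the threshold is recalibrated for each value of $p/n$.

For a given loss and penalty, the limiting error solves a system of equations [20], and it can be estimated for the purpose of tuning [2]. For the squared loss, [3] gives signal-specific lower bounds over non-random symmetric convex penalties, and [22] compares the Lasso with sorted $\ell_1$ penalties. Recovery thresholds for a sparse signal under sparse corruption are given in [9].

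### 2.3. Problems with existing results

These results do not tell us whether the tuning of [11] remains appropriate when $D_0$ is comparable to $n$. The failure of the classical variance formula [8] and the recalibration in [7] suggest that it does not. They also leave open what could be gained by optimizing the loss and the penalty together, possibly from the data. We address both points.

Our main tool is Gordon's inequality [10], used in two directions as in [18] and [21]. Sending the contamination and the signal to infinity follows [7] and [6].

## 3. Error bounds with estimated scale

### 3.1. Set-up

From now on, the rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and $X$ is independent of $\epsilon$. The law $H$ is arbitrary and need not be symmetric. We put $\|\theta\|_\Sigma^2=\theta^T\Sigma\theta$. The constants $C,C_0,C_1$ depend only on $\delta$, and $C$ may change between occurrences.

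The *scaled Huberized Lasso* is
$$(\hat\beta,\hat\sigma)\in\operatorname*{arg\,min}_{\beta,\ \tilde\sigma\ge0}\ \frac2n\sum_{i=1}^n\left(\rho_L\Big(\frac{Y_i-(X\beta)_i}{\tilde\sigma}\Big)+a\right)\tilde\sigma+\lambda_*\|\beta\|_1,\tag{3.1}$$
with $a=I/2$ and $\lambda_*=2\lambda\sqrt{I/n}$ for some $\lambda\ge0$. The criterion is extended to $\tilde\sigma=0$ by continuity.

Replacing $(L,a,\lambda_*)$ by $(kL,k^2a,k\lambda_*)$ with $k>0$ leaves $\hat\beta$ unchanged. Up to this rescaling, $(L,a)$ is the tuning in Table 3 of [11].

The effective dimension is
$$D=\mathbb E\,\mathrm{dist}^2\big(h,\ \lambda\Sigma^{-1/2}\partial\|\beta^0\|_1\big),\qquad h\sim\mathcal N(0,\mathrm{Id}_p).$$

### 3.2. Basic bounds

We first eliminate the scale. Let $c=L/\sqrt{nI}$ and $U=\{u\in\mathbb R^n:\|u\|\le1,\ \|u\|_\infty\le c\}$.

**Lemma 3.1.** *The estimator $\hat\beta$ minimizes $\max_{u\in U}u^T(Y-X\beta)+\lambda\|\beta\|_1$.*

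An estimation error of size $\sigma\tau$ acts like additional Gaussian noise of that size. The next lemma shows that the same set $U$ yields the constant $\sqrt{nI}$ for every $\tau$. This is why no retuning is needed.

**Lemma 3.2.** *Let $g\sim\mathcal N(0,\mathrm{Id}_n)$ be independent of $\epsilon$. Let $\tau>0$, $\kappa=\tau/\sqrt{1+\tau^2}$ and $1\le t\le\sqrt n/C$. With probability at least $1-Ce^{-t^2/2}$, for every $q\in\mathbb R$ the function $u\mapsto u^T(\epsilon+\tau g)-\tau q\|u\|$ has a maximizer over $U$ satisfying*
$$g^Tu+(1-\|u\|)q\ge\kappa\sqrt{nI}-Ct.$$

### 3.3. New error bounds for the scaled Huberized Lasso

**Theorem 3.1.** *There exists $C_0$ with the following property. Let $t\ge1$ and $0<\eta\le1$, and suppose that*
$$\kappa:=\frac{\sqrt D+C_0t/\eta}{\sqrt{nI}}<1.$$
*Then, with probability at least $1-C_0e^{-t^2/2}$, every solution of (3.1) satisfies*
$$\|\hat\beta-\beta^0\|_\Sigma\le(1+\eta)\,\sigma\,\frac{\kappa}{\sqrt{1-\kappa^2}}.$$

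If $D\to\infty$ and $D/(nI)$ stays bounded away from one from below, this gives
$$\|\hat\beta-\beta^0\|_\Sigma^2\le(1+o_{\mathbb P}(1))\,\sigma^2\frac{D}{nI-D},$$
uniformly in $H$.

**Example 3.1.** Let $\Sigma=\mathrm{Id}$ and let $\beta^0$ have exactly $s_0$ nonzero entries. Then $D$ is the expression in braces in (2.3), which increases with $s_0$. Hence $\lambda=\lambda_{\rm opt}$ gives $D\le D_0$ whenever $\|\beta^0\|_0\le s_0$.

**Example 3.2.** Let $\Sigma$ have unit diagonal, and let $S$ be the support of $\beta^0$, of size $s_0$. Assume the compatibility condition: $\|\theta_S\|_1^2\le s_0\|\theta\|_\Sigma^2/\phi_0^2$ whenever $\|\theta_{S^c}\|_1\le3\|\theta_S\|_1$. Take $\lambda=2\sqrt{2\log(4p)}$, so that $\|\Sigma^{1/2}h\|_\infty\le\lambda/2$ with probability at least $1/2$. On this event, the distance defining $D$ is at most
$$\sup_{\|\theta\|_\Sigma\le1}\frac\lambda2\big(3\|\theta_S\|_1-\|\theta_{S^c}\|_1\big)\le\frac{3\lambda\sqrt{s_0}}{2\phi_0}.$$
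The distance has variance at most one, so $\sqrt D\le3\lambda\sqrt{s_0}/(2\phi_0)+2$. We obtain a bound of the form given in [11], for $s_0$ up to the order $n\phi_0^2/\log p$.

## 4. Lower bounds for all convex losses and penalties

### 4.1. Set-up

In Sections 4 and 5 we take $\Sigma=\mathrm{Id}$ and write $\ell=\log(n+p)$. A function is *symmetric* if it is invariant under permutations and sign changes of its arguments.

Let $\mathcal C=\mathcal C(X,Y)$ be the set of all $\beta$ that minimize
$$\mathcal L(Y-X\beta)+\mathcal P(\beta)$$
for at least one pair of finite symmetric convex functions $\mathcal L,\mathcal P$, where $0$ is the only minimizer of $\mathcal L$. If $Y\ne X\beta$, there is a nonzero $u'\in\partial\mathcal L(Y-X\beta)$ with $X^Tu'\in\partial\mathcal P(\beta)$. We call $u'/\|u'\|$ a *normalized score* of $\beta$.

This covers Huber, absolute and signed-rank losses, combined with Lasso, elastic net, sorted $\ell_1$ or no penalty. Since $\mathcal C$ is a union over all pairs, it also covers every rule for choosing the loss, the scale and the penalty, including rules that use $\beta^0$.

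The least favourable configuration is
$$\beta^0_j=\sigma M(s_0+1-j)_+,\qquad H=\mathcal N(0,M^2),\qquad M\text{ large}.\tag{4.1}$$

### 4.2. Basic bounds

By rescaling, let $\sigma=1$. Let $m$ be the number of errors drawn from $H$. We reorder the observations and change the signs of the contaminated ones so that these come first, with $\epsilon_1>\dots>\epsilon_m>0$. This affects neither $\mathcal C$ nor the conditional law of $X$. Put $O=\{1,\dots,m\}$, $G=\{m+1,\dots,n\}$ and $z=(0_O,\epsilon_G)$.

For a vector $x$, let $x^*$ be the decreasing rearrangement of $(|x_i|)$, and let $\mathrm{orb}(x)$ be the convex hull of its signed permutations. Let $\mathcal M_k$ be the cone of nonnegative nonincreasing vectors in $\mathbb R^k$. For $b\in\mathcal M_n$, $w\in\mathcal M_p$ and $S=\{1,\dots,s_0\}$, define
$$U_b=\{b_O\}\times\mathrm{orb}(b_G),\qquad W_w=\{w_S\}\times\mathrm{orb}(w_{S^c}),$$
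$$\Phi_{b,w}(\theta)=\max_{u\in U_b}u^T(z-X\theta)+\max_{v\in W_w}v^T\theta.$$
The first term is a rank dispersion of the type introduced in [13]. It suffices to study these criteria.

**Lemma 4.1.** *Fix $\tau>0$. For all large $M$, the following holds with probability at least $1-C/n$. If $\beta=\beta^0+\theta\in\mathcal C$ and $\|\theta\|\le\tau$, then $r=Y-X\beta$ satisfies $r_1>\dots>r_m>\max\{n,\|r_G\|_\infty\}$. Moreover, for any normalized score $u$ of $\beta$, the vector $\theta$ is a global minimizer of $\Phi_{b,w}$ with $b=u^*$ and $w=(X^Tu)^*$.*

Let $g\in\mathbb R^n$ and $h\in\mathbb R^p$ be standard Gaussian vectors, independent of each other and of the data. Set
$$\nu=\sqrt{1+\tau^2},\qquad\kappa=\tau/\nu,\qquad\xi=(\epsilon_G+\tau g_G)/\nu,\qquad\gamma=(0_O,\xi^*),$$
$$\bar B_w(x)=\big(\mathbb E\,\mathrm{dist}^2(xh,W_w)\big)^{1/2},\qquad\Delta_w(d)=\bar B_w(\|d\|)-\kappa\,d^T\gamma.$$
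The next lemma controls all the criteria simultaneously, at a logarithmic cost.

**Lemma 4.2.** *Fix $\tau>0$. With probability at least $1-C/n$, for all $b\in\mathcal M_n$ with $\|b\|\le1$ and all $w\in\mathcal M_p$,*
$$\Phi_{b,w}(\theta)\ge\nu^{-1}b^T\gamma-\|\theta\|\Delta_w(b)-C\tau\ell\qquad\text{whenever }\|\theta\|\le\tau,\tag{4.2}$$
$$\min_{\|\theta\|\le\tau}\Phi_{b,w}(\theta)\le\max_{d\in U_b\cap\mathcal M_n}\big\{\nu^{-1}d^T\gamma-\tau\Delta_w(d)\big\}+C\tau\ell.\tag{4.3}$$

The constants $D_0$ and $I$ enter through the two terms of $\Delta_w$. Let $\zeta=(L,\dots,L,\psi_L(\xi^*))\in\mathcal M_n$, with $m$ leading entries equal to $L$.

**Lemma 4.3.** *We have $\bar B_w(x)\ge|x|\sqrt{D_0}$ for all $w$ and $x$. With probability at least $1-C/n$, we also have $m\ge\delta n/2$, $\big|\|\zeta\|-\sqrt{nI}\big|\le C\ell$, and*
$$d^T\gamma\le d^T\zeta+C\ell\qquad\text{for all }d\in\mathcal M_n\text{ with }\|d\|\le1.$$

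### 4.3. New lower bound

**Theorem 4.1.** *There exists $C_0$ with the following property. Let $\eta,\kappa\in(0,1)$ satisfy*
$$\kappa\sqrt{nI}\le\sqrt{D_0}-C_0\ell/\eta.$$
*Then, under (4.1) with $M$ large enough, with probability at least $1-C_0/n$,*
$$\inf_{\beta\in\mathcal C}\|\beta-\beta^0\|\ge(1-\eta)\,\sigma\,\frac\kappa{\sqrt{1-\kappa^2}}.$$

## 5. Minimaxity of the bounds and relevance of the scale

### 5.1. Minimaxity

We let $n\to\infty$, with $p$ and $s_0$ depending on $n$, and write
$$R_n=\sigma^2\frac{D_0}{nI-D_0}.$$
Statements made under (4.1) assume that $M=M_n$ is large enough.

**Theorem 5.1.** *Suppose that $D_0/\ell^2\to\infty$.*

*(i) Let $\limsup D_0/(nI)<1$ and $\alpha>0$. The estimator (3.1) with $\lambda=\lambda_{\rm opt}$ satisfies*
$$\sup_{\|\beta^0\|_0\le s_0}\ \sup_H\ \mathbb P\big[\|\hat\beta-\beta^0\|^2>(1+\alpha)R_n\big]\to0.$$
*Under (4.1),*
$$\mathbb P\Big[\inf_{\beta\in\mathcal C}\|\beta-\beta^0\|^2\ge(1-\alpha)R_n\Big]\to1.$$

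*(ii) If $\liminf D_0/(nI)\ge1$, then $\inf_{\beta\in\mathcal C}\|\beta-\beta^0\|/\sigma\to\infty$ in probability under (4.1).*

Lemma 3.1 shows that $\hat\beta\in\mathcal C$, so $R_n$ is the minimax squared error of this class. The tuning that attains it separates: $(L,a)$ depends only on $\delta$, and $\lambda_{\rm opt}$ only on $s_0/p$. The theorem allows $p\asymp n$ as well as $p\gg n$. For $s_0=p$, it extends the value found in [7] from Huber losses to all of $\mathcal C$, and attains it without knowing $\sigma$ or recalibrating.

### 5.2. Relevance of the scale

We next ask which other convex methods attain $R_n$. By a *Huberized Lasso with threshold $k$* we mean a minimizer of $\sum_i\rho_k(Y_i-(X\beta)_i)+\lambda'\|\beta\|_1$ for some $\lambda'\ge0$. For $k=0$ we use the absolute loss.

**Theorem 5.2.** *Suppose that $p=O(n)$ and $D_0/(nI)\to\kappa_0^2\in(0,1)$, and put $\sigma_*=\sigma\sqrt{1-\kappa_0^2}$. For every $\alpha>0$ there is $\eta>0$ such that, under (4.1) and with probability tending to one, every $\beta\in\mathcal C$ with $\|\beta-\beta^0\|\le\sqrt{R_n}+\eta\sigma$ has the following properties.*

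*(i) Each normalized score $u$ of $\beta$ satisfies*
$$\Big\|u-\frac1{\sqrt{nI}}\,\psi_L\Big(\frac{Y-X\beta}{\sigma_*}\Big)\Big\|\le\alpha.$$

*(ii) If $\beta$ is a Huberized Lasso with threshold $k$, then $|k-L\sigma_*|\le\alpha\sigma$.*

The estimator (3.1) is a Huberized Lasso with threshold $L\hat\sigma$, while its known-scale counterpart has threshold $L\sigma$. Theorems 5.1 and 5.2 therefore give the following.

**Corollary 5.1.** *In the setting of Theorem 5.2, the estimator (3.1) with $\lambda=\lambda_{\rm opt}$ satisfies $\hat\sigma/\sigma\to\sqrt{1-\kappa_0^2}$ in probability. Furthermore, there is $\eta>0$ such that, with probability tending to one, the Huberized Lasso with threshold $L\sigma$ has error larger than $\sqrt{R_n}+\eta\sigma$ at every penalty level.*

**Example 5.1.** Take $n=p$, $s_0=p/10$ and $\sigma=1$. Then $\lambda_{\rm opt}\approx1.14$ and $D_0\approx0.329n$, and the classical Lasso has worst-case squared error $0.49$ on clean data. Table 1 compares $R_n$ with this error multiplied by Huber's ratio.

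*Table 1. Minimax error and limiting scale.*

| Level $\delta$ | 0.0156 | 0.0376 | 0.0855 | 0.1825 |
|---|---|---|---|---|
| $L$ | 1.8 | 1.5 | 1.2 | 0.9 |
| $I$ | 0.914 | 0.834 | 0.704 | 0.517 |
| $0.49/I$ | 0.54 | 0.59 | 0.70 | 0.95 |
| $R_n$ | 0.56 | 0.65 | 0.88 | 1.75 |
| $\sigma_*$ | 0.80 | 0.78 | 0.73 | 0.60 |

## 6. Discussion

The tuning derived from Huber's ratio remains minimax among symmetric convex methods up to the transition $D_0=nI$. Its worst-case error is that of the classical Lasso with $n$ replaced by $nI$. The multiplicative factor $1/I$ is the first-order form of this rule for $D_0\ll n$.

Several restrictions should be kept in mind. Our designs are Gaussian, so the fixed-design bounds of [11] are not a special case, and the lower bound is proved only for $\Sigma=\mathrm{Id}$. The class $\mathcal C$ does not cover redescending losses, adaptively weighted penalties or refitting, and we claim no optimality against them. Finally, the upper bound tolerates asymmetric contamination because the covariates are centred and no intercept is fitted. It would be interesting to know the minimax value with an unknown intercept.

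## Appendix A: Proofs and technical arguments: Section 3

### A.1. A comparison inequality

Let $X$, $g$ and $h$ have independent standard normal entries. For each $\iota$ in a countable set, let $S_\iota\subset\mathbb R^p$ and $V_\iota\subset\mathbb R^n$ be nonempty compact sets, and let $J_\iota$ be a continuous non-random function. For $\theta\in S_\iota$ and $u\in V_\iota$, put
$$P_\iota=-u^TX\theta+J_\iota(\theta,u),\qquad A_\iota=\|\theta\|g^Tu-\|u\|h^T\theta+J_\iota(\theta,u).$$

**Lemma A.1.** *We have*
$$\mathbb P[\exists\iota:\min_\theta\max_uP_\iota<0]\le2\,\mathbb P[\exists\iota:\min_\theta\max_uA_\iota\le0],$$
$$\mathbb P[\exists\iota:\max_u\min_\theta P_\iota>0]\le2\,\mathbb P[\exists\iota:\max_u\min_\theta A_\iota\ge0].$$

*Proof.* We use Gordon's theorem [10] in the following form. Suppose that two finite centred Gaussian arrays satisfy $\mathbb EP_{ij}P_{lk}\ge\mathbb EA_{ij}A_{lk}$, with equality when $i=l$. Then, for any constants $J_{ij}$,
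$$\mathbb P[\min_i\max_j(P_{ij}+J_{ij})<0]\le\mathbb P[\min_i\max_j(A_{ij}+J_{ij})<0].$$

Assume first that all the sets are finite. Take $i=(\iota,\theta)$ and let $j$ enumerate $V_\iota$, with repetitions if necessary. Compare $-u^TX\theta+Z\|u\|\|\theta\|$, with $Z$ independent of $X$, to $\|\theta\|g^Tu-\|u\|h^T\theta$. The difference of the covariances is
$$(\|u\|\|u'\|-u^Tu')(\|\theta\|\|\theta'\|-\theta^T\theta').$$
It is nonnegative and vanishes for $\theta=\theta'$. Restricting to $\{Z\le0\}$ gives the first inequality.

For compact sets, the values on finer and finer nets converge almost surely, and the portmanteau theorem applies. Countably many $\iota$ are handled by monotone convergence. The second inequality is the first one applied to $-X^T$ and $-J_\iota$. □

### A.2. Proof of Lemma 3.1

For $\tilde\sigma\ge0$ we have $\tilde\sigma\rho_L(x/\tilde\sigma)=\max_{|v|\le L}(vx-\tilde\sigma v^2/2)$. With $r=Y-X\beta$, Lagrange duality shows that the minimum over $\tilde\sigma$ of the sum in (3.1) is
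$$\min_{\tilde\sigma\ge0}\max_{\|v\|_\infty\le L}\Big\{v^Tr+\frac{\tilde\sigma}2(nI-\|v\|^2)\Big\}=\sqrt{nI}\max_{u\in U}u^Tr.$$
It remains to divide the criterion by $2\sqrt{I/n}$. □

### A.3. Proof of Lemma 3.2

Let $O$ be the set of errors drawn from $H$, and let $G$ be its complement. Put $\nu=\sqrt{1+\tau^2}$,
$$\xi=(\epsilon_G+\tau g_G)/\nu,\qquad\xi'=(g_G-\tau\epsilon_G)/\nu.$$
Given $O$, these are independent standard Gaussian vectors, and
$$g_G=\kappa\xi+\nu^{-1}\xi',\qquad\epsilon_G=\nu^{-1}\xi-\kappa\xi'.\tag{A.1}$$

*Form of the maximizer.* The vector $y=\epsilon+\tau g$ has no zero entry, almost surely. For $\omega>0$, the vector $\psi_c(\omega y)$ is the projection of $\omega y$ onto $[-c,c]^n$. It therefore maximizes $u^Ty$ among the points of the cube whose norm is no larger than its own. As $\omega$ increases from $0$, this norm increases continuously from $0$ to $c\sqrt n$, and $c\sqrt n\ge1$ by (2.2).

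Hence there is a maximizer of the form $u=\psi_c(\omega y)$ with $\omega\ge0$, and we may take $\|u\|=1$ when $q\le0$. For either sign of $q$,
$$(1-\|u\|)q\ge0,\qquad u^Ty+\tau(1-\|u\|)q\ge v^Ty\quad\text{for all }v\in U.\tag{A.2}$$

*Bounds uniform in $\omega$.* Consider at most $n$ fixed numbers $x_i$ and independent standard normal variables $Z_i$. Then
$$\sum_iZ_i\psi_c(\omega x_i)=\int_0^c\sum_iZ_i\,\mathrm{sign}(x_i)1\{\omega|x_i|>s\}\,ds.$$
When the terms are ordered by decreasing $|x_i|$, the integrand is a partial sum of one Gaussian random walk. By the maximal inequality, the left side is at most $c\sqrt n\,t=Lt/\sqrt I$ in absolute value for all $\omega$, with probability at least $1-2e^{-t^2/2}$.

We apply this conditionally to $(\xi,\xi')$ and to $(\epsilon_O,g_O)$. Monotonicity gives $g_i\psi_c(\omega y_i)\ge g_i\psi_c(\omega\epsilon_i)$, so that
$$u_G^T\xi'\ge-Ct,\qquad T:=u_O^Tg_O+(1-\|u\|)q\ge-Ct.\tag{A.3}$$

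*A comparison vector.* Define
$$v_O=c\,\mathrm{sign}(\epsilon_O),\qquad v_G=(1-C_1t/\sqrt n)\,\psi_L(\xi)/\sqrt{nI}.$$
The quantity $nI\|v\|^2$ is a sum of $n$ i.i.d. terms in $[0,L^2]$. By (2.2), its mean is at most $nI-C_1t\sqrt n(1-\delta)\mathbb E\psi_L(Z)^2$. For $C_1$ large, Hoeffding's inequality gives $v\in U$ with probability at least $1-e^{-t^2/2}$.

The variables $1\{i\in G\}\xi_i\psi_L(\xi_i)$ are i.i.d. and sub-Gaussian with mean $I$. Given the errors, $v_O^Tg_O$ is centred Gaussian with variance at most $L^2/I$. Thus, with probability at least $1-Ce^{-t^2/2}$,
$$v_G^T\xi+\kappa v_O^Tg_O\ge\sqrt{nI}-Ct.$$

We now insert $v$ in (A.2), use $u_O^T\epsilon_O\le v_O^T\epsilon_O$ and divide by $\nu$. This gives $u_G^T\xi+\kappa T\ge\sqrt{nI}-Ct$. By (A.1) and (A.3),
$$g^Tu+(1-\|u\|)q=\kappa(u_G^T\xi+\kappa T)+(1-\kappa^2)T+\nu^{-1}u_G^T\xi'\ge\kappa\sqrt{nI}-Ct.\qquad\square$$

### A.4. Proof of Theorem 3.1

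By scale equivariance, let $\sigma=1$. Put $\theta=\Sigma^{1/2}(\beta-\beta^0)$ and $f(\theta)=\lambda\|\beta^0+\Sigma^{-1/2}\theta\|_1$, and write $X$ for the standard Gaussian matrix $X\Sigma^{-1/2}$. The criterion of Lemma 3.1 and its counterpart in Lemma A.1 are
$$\Phi(\theta)=\max_{u\in U}u^T(\epsilon-X\theta)+f(\theta),$$
$$A(\theta)=\max_{u\in U}\{u^T(\epsilon+\|\theta\|g)-\|u\|h^T\theta\}+f(\theta).$$

Let $\tau=\kappa/\sqrt{1-\kappa^2}$ and $\tau'=(1+\eta)\tau$. Since $\kappa<1$, we have $t\le\sqrt n/C_0$, so Lemma 3.2 applies. Let $w$ be the point of $\partial f(0)$ nearest to $h$. By Gaussian concentration, $\|h-w\|\le\sqrt D+t$ with probability at least $1-e^{-t^2/2}$.

For a unit vector $e$, take $q=h^Te$ and the maximizer $u$ of Lemma 3.2. Convexity gives $f(\tau'e)-f(\tau e)\ge\eta\tau\,w^Te$. Using the same $u$ in $A(\tau'e)$, we get
$$A(\tau'e)-A(\tau e)\ge\eta\tau\big[g^Tu+(1-\|u\|)q-(h-w)^Te\big]\ge\eta\tau\big[\kappa\sqrt{nI}-\sqrt D-Ct\big].$$
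For $C_0$ large, this is at least $7\tau t$, simultaneously for all $e$.

Given $\epsilon$, the variable $A_{\min}=\min_{\|\theta\|\le\tau'}A(\theta)$ is $3\tau$-Lipschitz in $(g,h)$. Let $\mu$ be its conditional mean. With probability at least $1-Ce^{-t^2/2}$, we have $|A_{\min}-\mu|<3\tau t$ and hence
$$A_{\min}<\mu+3\tau t,\qquad\min_{\|\theta\|=\tau'}A(\theta)>\mu+4\tau t.$$

We apply Lemma A.1 conditionally on $\epsilon$, with its first part on the sphere and its second part on the ball. On the ball, the minimum and maximum can be exchanged for $\Phi$ by the minimax theorem, while $\max\min\le\min\max$ suffices for $A$. After integrating over $\epsilon$, we find that with probability at least $1-Ce^{-t^2/2}$,
$$\min_{\|\theta\|\le\tau'}\Phi\le\mu+3\tau t<\mu+4\tau t\le\min_{\|\theta\|=\tau'}\Phi.$$
Since $\Phi$ is convex, all its minimizers lie in the ball of radius $\tau'$. □

## Appendix B: Proofs and technical arguments: Section 4

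We may assume that $n$ exceeds any given constant depending on $\delta$, because the probability bounds are otherwise trivial. Conditioning on $\epsilon$ includes conditioning on which errors were drawn from $H$.

### B.1. Proof of Lemma 4.1

We have $m\ge1$ with probability at least $1-C/n$. As $M\to\infty$, the contaminated errors and the gaps between them diverge in probability, while the laws of $X$ and $\epsilon_G$ stay fixed. For large $M$, the stated ordering of $r$ therefore holds for all $\|\theta\|\le\tau$ with the required probability. If $M>2\tau$, we also have $\beta_1>\dots>\beta_{s_0}>\|\beta_{S^c}\|_\infty$.

Say that $u$ is *aligned* with $r$ if $u^Tr\ge u^T\Pi r$ for every signed permutation $\Pi$. This implies $u_ir_i\ge0$, and $|u_i|\ge|u_j|$ whenever $|r_i|>|r_j|$. Since $\mathcal L(\Pi r)=\mathcal L(r)$, the subgradient inequality shows that a normalized score $u$ is aligned with $r$. Likewise, $X^Tu$ is aligned with $\beta$.

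It follows that $u_O=b_O$, that $u\in U_b$, and that $u_G$ maximizes the inner product with $r_G$ over $\mathrm{orb}(b_G)$. So $u$ attains the first maximum in $\Phi_{b,w}(\theta)$. Since $\theta_{S^c}=\beta_{S^c}$, the same argument shows that $X^Tu$ attains the second. Thus $0=-X^Tu+X^Tu\in\partial\Phi_{b,w}(\theta)$. □

### B.2. Probability bounds

For $y\in\mathbb R^k$, let $\|y\|_{\mathcal M}=\max\{|v^Ty|:v\in\mathcal M_k,\ \|v\|\le1\}$.

**Lemma B.1.** *Let $k\le n+p$. Suppose that each $T_j=y_1+\dots+y_j$ is a centred $\sqrt j$-Lipschitz function of a standard Gaussian vector. Then $\|y\|_{\mathcal M}\le C\ell$ with probability at least $1-2/n$.*

*Proof.* By Gaussian concentration and a union bound, $|T_j|\le2\sqrt{j\ell}$ for all $j$ with this probability. For $v$ as above and $v_{k+1}=0$, summation by parts and the Cauchy–Schwarz inequality give
$$|v^Ty|\le2\sqrt\ell\sum_j(v_j-v_{j+1})\sqrt j\le2\sqrt\ell\sum_j\frac{v_j}{\sqrt j}\le2\sqrt{\ell(1+\ell)}.\qquad\square$$

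**Lemma B.2.** *Let $B_w(x)=\mathrm{dist}(xh,W_w)$. With probability at least $1-C/n$, we have $|B_w(x)-\bar B_w(x)|\le C\ell$ for all $w\in\mathcal M_p$ and $x\in[0,1]$.*

*Proof.* We have $B_w(x)^2=B_1^2+B_2^2$, where
$$B_1=\|xh_S-w_S\|,\qquad B_2=\max\{v^T(xh_{S^c}^*-w_{S^c}):v\in\mathcal M_{p-s_0},\ \|v\|\le1\}.$$
The second formula is the dual expression of the distance to $\mathrm{orb}(w_{S^c})$.

The sum of the $j$ largest absolute entries of a vector is $\sqrt j$-Lipschitz. By Lemma B.1 and concentration of the norm, the quantities
$$\|h_S\|_{\mathcal M},\qquad\|h_{S^c}^*-\mathbb Eh_{S^c}^*\|_{\mathcal M},\qquad\big|\|h_S\|-\sqrt{s_0}\big|$$
are all at most $C\ell$ with probability at least $1-C/n$.

On this event, replacing $h_{S^c}^*$ by its mean changes $B_2$ by at most $C\ell$. Splitting $h_S$ along $w_S\in\mathcal M_{s_0}$ and its orthogonal complement shows that $B_1$ is within $C\ell$ of $(\|w_S\|^2+x^2s_0)^{1/2}$. So, on one event of probability greater than $1/2$, each $B_w(x)$ is within $C\ell$ of a non-random number, and hence within $2C\ell$ of its median. Since $B_w(x)$ has variance at most one, its median is within $2$ of $\bar B_w(x)$. □

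### B.3. Proof of Lemma 4.2

Let $\bar\gamma=\mathbb E[\gamma\mid\epsilon]$, let $\xi'$ be as in (A.1), and let $\Pi$ be the signed permutation with $\Pi\xi=\xi^*$. Since $\xi'$ is independent of $\xi$, the vector $\Pi\xi'$ is standard Gaussian. Given $\epsilon$, the vector $\xi$ is a $\kappa$-Lipschitz function of $g$. By Lemma B.1, with probability at least $1-C/n$,
$$\|g_O\|_{\mathcal M}\le C\ell,\qquad\|\Pi\xi'\|_{\mathcal M}\le C\ell,\qquad\|\gamma_G-\bar\gamma_G\|_{\mathcal M}\le C\kappa\ell.\tag{B.1}$$
We work on this event and on that of Lemma B.2.

For $d\in\mathcal M_n$ with $\|d\|\le1$, let $u(d)=(d_O,\Pi^Td_G)$. For $0\le s\le\tau$, (A.1) gives
$$u(d)^T(z+sg)=(\nu^{-1}+\kappa s)\,d^T\gamma+(s/\nu-\kappa)\,d_G^T\Pi\xi'+s\,d_O^Tg_O.$$
Since $\nu^{-1}+\kappa s\le\nu$ and $\nu\kappa=\tau$, it follows that
$$\big|u(d)^T(z+sg)-(\nu^{-1}+\kappa s)\,d^T\bar\gamma\big|\le C\tau\ell.\tag{B.2}$$

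The counterpart of $\Phi_{b,w}$ in Lemma A.1 is the maximum over $u\in U_b$ of
$$\Lambda(\theta,u)=u^T(z+\|\theta\|g)-\|u\|h^T\theta+\max_{v\in W_w}v^T\theta.$$
The convex set $W_w$ lies in a hyperplane, so the dual formula for the distance to it holds on the unit sphere. Therefore
$$\min_{\|\theta\|=s}\Lambda(\theta,u)=u^T(z+sg)-sB_w(\|u\|).\tag{B.3}$$

Taking $u=u(b)$ in (B.3), we obtain for all $\|\theta\|\le\tau$
$$\max_{u\in U_b}\Lambda(\theta,u)>(\nu^{-1}+\kappa\|\theta\|)\,b^T\bar\gamma-\|\theta\|\bar B_w(\|b\|)-C\tau\ell.$$
For $s=\tau$, rearrangement shows that the right side of (B.3) is maximized over $U_b$ at some $u(d)$ with $d\in U_b\cap\mathcal M_n$. Hence
$$\max_{u\in U_b}\min_{\|\theta\|\le\tau}\Lambda(\theta,u)<\max_{d\in U_b\cap\mathcal M_n}\{\nu\,d^T\bar\gamma-\tau\bar B_w(\|d\|)\}+C\tau\ell.$$

Given $\epsilon$, the right sides of these two inequalities are non-random. They are also continuous in $(b,w)$; for the second one, note that the maximum is unchanged when taken over all of $U_b$. We absorb them into $J_\iota$ and apply Lemma A.1 conditionally on $\epsilon$, with $\iota$ ranging over a countable dense set of pairs $(b,w)$.

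The minimax theorem and continuity then give (4.2) and (4.3) for all $(b,w)$, with $\bar\gamma$ in place of $\gamma$. By (B.1), returning to $\gamma$ costs at most $C\tau\ell$. □

### B.4. Proof of Lemma 4.3

We have $W_w\subset\{w_S\}\times[-w_{s_0},w_{s_0}]^{p-s_0}$. Therefore
$$\bar B_w(x)^2\ge s_0(x^2+w_{s_0}^2)+(p-s_0)\,\mathbb E(|xZ|-w_{s_0})_+^2\ge x^2D_0.$$

Before the reordering, $m$, $\|\zeta\|^2$ and $N=\sum_{i\in G}(|\xi_i|-L)_+-Lm$ are sums of $n$ i.i.d. sub-Gaussian terms. By (2.2) and (2.1), their means are $\delta n$, $nI$ and $0$. Each is within $C\sqrt{n\log n}$ of its mean with probability at least $1-C/n$. This gives the claims on $m$ and $\|\zeta\|$.

Finally, $d$ is nonincreasing with $d_m\le m^{-1/2}$, so
$$d^T(\gamma-\zeta)=\sum_{i\in G}d_i(\gamma_i-L)_+-L\sum_{i\in O}d_i\le d_mN\le C\ell.\qquad\square$$

### B.5. Proof of Theorem 4.1

Let $\tau=\kappa/\sqrt{1-\kappa^2}$, and work on the events of Lemmas 4.1–4.3. Lemma 4.3 implies
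$$\Delta_w(d)\ge\|d\|\big(\sqrt{D_0}-\kappa\sqrt{nI}\big)-C\ell\qquad(d\in\mathcal M_n,\ \|d\|\le1).\tag{B.4}$$

Let $\beta^0+\theta\in\mathcal C$ with $\|\theta\|\le\tau$. Take $(b,w)$ from Lemma 4.1, and let $d$ attain the maximum in (4.3). Since $U_d\subset U_b$, we have $\Phi_{d,w}(\theta)\le\Phi_{b,w}(\theta)=\min\Phi_{b,w}$. Comparing (4.2) for $d$ with (4.3) gives
$$(\tau-\|\theta\|)\,\Delta_w(d)\le C\tau\ell.\tag{B.5}$$

The vector $b$ is nonincreasing with norm one, so $\|d\|^2\ge\|b_O\|^2\ge m/n\ge\delta/2$. By (B.4) and the assumption, $\Delta_w(d)\ge(\sqrt{\delta/2}\,C_0-C)\ell/\eta$. For $C_0$ large, (B.5) then forces $\tau-\|\theta\|\le\eta\tau$. □

## Appendix C: Proofs and technical arguments: Section 5

### C.1. Proof of Theorem 5.1

For the upper bound in (i), use Example 3.1 and Theorem 3.1 with $t=D_0^{1/4}$ and $\eta=D_0^{-1/8}$. For the lower bound, use Theorem 4.1 with $\eta=(\ell/\sqrt{D_0})^{1/2}$ and the largest permitted $\kappa$. In both cases the resulting bound on the squared error is $(1+o(1))R_n$.

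In case (ii), every fixed $\kappa<1$ is eventually permitted in Theorem 4.1 with $\eta=1/2$. □

### C.2. Proof of Theorem 5.2

Let $\sigma=1$ and $\tau=\sqrt{R_n}+2\eta$, with $\eta\le1$. Let $\mathcal E_n(\eta)$ be the event on which Lemmas 4.1–4.3 hold and, in addition:

- $m\le(1+\delta)n/2$ and $\|X\|_{\rm op}+\|\epsilon_G\|+\|\xi\|\le6\sqrt{n+p}$;
- the empirical distribution function of the $|\xi_i|$ is uniformly within $n^{-1/4}$ of that of $|Z|$.

For each fixed $\eta$, its probability tends to one.

Suppose that the theorem fails for some $\alpha$. Along a subsequence, we can then choose $\eta\to0$ with $\eta\ge n^{-1/4}$, an outcome in $\mathcal E_n(\eta)$, and a vector $\beta=\beta^0+\theta$ with $\|\theta\|\le\tau-\eta$ that violates (i) or (ii). We derive a contradiction along this deterministic sequence.

Let $u$ be the normalized score concerned, which in case (ii) is that of the Huber loss with threshold $k$. Take $b,w,d$ as in Subsection B.5, and put $x=\|d\|\in[\sqrt{\delta/2},1]$ and $e=\zeta/\|\zeta\|$. Note that $\sqrt{D_0}=\kappa\sqrt{nI}+o(\sqrt n)$ and $\nu\to1/\sigma_*$.

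*Step 1: Lemma 4.3 is nearly tight.* The derivations of (B.4) and (B.5) apply to any $\tau$. By (B.5), $\Delta_w(d)\le C\tau\ell/\eta=o(\sqrt n)$. On the other hand,
$$\Delta_w(d)=\big[\bar B_w(x)-x\sqrt{D_0}\big]+\kappa\big[x\sqrt{nI}-d^T\gamma\big]+o(\sqrt n).$$
By Lemma 4.3, both brackets are at least $-o(\sqrt n)$, so both are $o(\sqrt n)$. It follows that $d^Te\ge x-o(1)$, that is,
$$\|d-xe\|\to0.\tag{C.1}$$

The function $Q(s)=\bar B_w(s)^2-s^2D_0$ is nonnegative on $\mathbb R$, and $Q(x)=o(n)$. Moreover,
$$Q(s)-ps^2=\mathbb E\min_{v\in W_w}(\|v\|^2-2s\,h^Tv)-s^2D_0$$
is concave. Hence $Q(x+t)\le Q(x+t)+Q(x-t)\le2Q(x)+2pt^2$. Since $p=O(n)$ and $D_0\asymp n$, we obtain
$$\bar B_w(s)\le s\kappa\sqrt{nI}+O\big((s-x)^2\sqrt n\big)+o(\sqrt n)\qquad(x/2\le s\le2).\tag{C.2}$$

*Step 2: the residuals.* Let $r=Y-X\beta$ and $\hat r=(-(X\theta)_O,r_G^*)$. Then $\|\hat r\|=O(\sqrt n)$, and for every $d'\in\mathcal M_n$,
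$$\Phi_{d',w}(\theta)=d'^T\hat r+\max_{v\in W_w}v^T\theta.$$

By homogeneity in $(d',w)$, the bounds (4.2) and (B.4) extend to $\|d'\|\le2$. By (B.4), $\Delta_w(d')\ge-o(\sqrt n)$, so replacing $\|\theta\|$ by $\tau$ on the right side of (4.2) costs only $o(\sqrt n)$. Subtracting (4.3), and using Step 1 and $\nu^{-1}+\kappa\tau=\nu$, we get
$$(d'-b)^T\hat r\ge\nu(d'-xe)^T\gamma-\tau\big[\bar B_w(\|d'\|)-x\kappa\sqrt{nI}\big]-o(\sqrt n).\tag{C.3}$$

Call $\varphi$ a *test function* if it is Lipschitz with compact support in $(0,L)$. Fix one, and put $v=\varphi(\gamma)/\sqrt n=\varphi(\zeta)/\sqrt n$. For every small fixed $t$ of either sign, $d'=xe+tv$ belongs to $\mathcal M_n$, and $\|d'\|=x+t\,e^Tv+O(t^2)$. We also have $v^T\zeta=v^T\gamma$. Inserting (C.1) and (C.2) in (C.3) yields
$$t\,v^T(\hat r-\gamma/\nu)\ge(b-d)^T\hat r-O(t^2\sqrt n)-o(\sqrt n).\tag{C.4}$$

Since $d\in U_b$, the partial sums $T_j=\sum_{i=m+1}^j(b_i-d_i)$ are nonnegative. With $\hat r_{n+1}=0$,
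$$(b-d)^T\hat r=\sum_{j\in G}T_j(\hat r_j-\hat r_{j+1})\ge0.\tag{C.5}$$
Taking $t=0$ in (C.4) shows that this sum is $o(\sqrt n)$. Letting $n\to\infty$ and then $t\to0$ from both sides gives
$$\frac1n\sum_{i\in G}\varphi(\gamma_i)(y_i-\gamma_i)\to0\quad\text{for every test function }\varphi,\tag{C.6}$$
with $y_i=\nu\hat r_i$.

We claim that, for any nonnegative nonincreasing $(y_i)_{i\in G}$, property (C.6) implies
$$\max_{i\in G}|\psi_L(y_i)-\zeta_i|\to0.\tag{C.7}$$
To see this, let $0<x_1<x_2<L$, and take a nonzero $\varphi\ge0$ supported in $(x_1,x_2)$. The empirical law of $\gamma_G$ converges to that of $|Z|$. Hence the average of the $y_i$ with weights $\varphi(\gamma_i)$ eventually lies in $(x_1,x_2)$. By monotonicity, $y_i>x_1$ whenever $\gamma_i\ge x_2$, and $y_i<x_2$ whenever $\gamma_i\le x_1$. Applying this on an arbitrarily fine grid proves (C.7).

Since also $r_m>n$, we conclude that
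$$\|\psi_L(\nu r^*)-\zeta\|_\infty\to0.\tag{C.8}$$

*Step 3: the scores.* For a test function $\varphi$, summation by parts and (C.5) give
$$\Big|\sum_{i\in G}(b_i-d_i)\varphi(\nu\hat r_i)\Big|\le\nu\,\mathrm{Lip}(\varphi)\,(b-d)^T\hat r=o(\sqrt n).$$
By (C.8) we may replace $\varphi(\nu\hat r_i)$ by $\varphi(\gamma_i)$, and by (C.1) we may replace $d$ by $xe$. Thus (C.6), and therefore (C.7), hold for $y=\sqrt{nI}\,b/x$.

Next, $b_O=d_O$ and (C.1) give $\|y_O-\zeta_O\|=o(\sqrt n)$. In particular $y_m\le L+o(1)$, so the clipping in (C.7) can be removed. Hence $\|b-xe\|\to0$, and $\|b\|=1$ forces $x\to1$.

Since $u$ is aligned with $r$, a single signed permutation maps $u$ to $b$ and $r$ to $r^*$. Together with (C.8) and $\nu\to1/\sigma_*$, this shows that
$$\big\|u-\psi_L(r/\sigma_*)/\sqrt{nI}\big\|\to0.\tag{C.9}$$
So (i) eventually holds.

*Step 4: the threshold.* By (C.8) and (C.9), we can choose indices $i\in G$ and $j\in O$ such that
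$$|r_i|\to L\sigma_*/2,\qquad\sqrt{nI}\,|u_i|\to L/2,\qquad\sqrt{nI}\,|u_j|\to L.$$
For the Huber loss with threshold $k>0$,
$$\frac{|u_i|}{|u_j|}=\frac{\min\{|r_i|,k\}}{\min\{|r_j|,k\}},$$
and for $k=0$ this ratio equals one. The ratio tends to $1/2$ and $|r_j|>n$, so $k\to L\sigma_*$. Hence (ii) eventually holds as well, which is the required contradiction. □
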